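\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}

\def\cA{{\cal A}}
\def\cG{{\cal G}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cP{{\cal P}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf An unbounded process with the two-dimensional distributions of a bounded Bernoulli process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bednorz showed that the expected suprema of two canonical Bernoulli processes can be compared through the distributions of their increments. In the Gaussian comparison theorem the dominated process may be arbitrary. We show that the Bernoulli result has no such extension: there are a sample continuous Bernoulli process on a compact set and an almost surely unbounded process with exactly the same two-dimensional distributions. On the other hand, if all sums of two increments of a process are distributed as for a Bernoulli process, in particular if the four-dimensional distributions agree, then its expected oscillation is at most a universal constant times the Bernoulli one. Agreement of the $k$-dimensional distributions up to a factor $1\pm\delta$ is not enough, for any fixed $k$ and $\delta>0$.
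\end{abstract}

\section{Introduction}

Let $\va_1,\va_2,\ldots$ be independent symmetric signs. With a set $T\subset\ell^2$ we associate the canonical Bernoulli process and its expected supremum,
$$
X_t=\sum_{i\gs1}t_i\va_i,\qquad b(T)=\E\sup_{t\in T}X_t .
$$
Expected suprema over infinite sets are defined through finite subsets. We write $\cL(Y)$ for the law of $Y$, and $K$ for a universal constant which may change from line to line. Our question is what one must know about an arbitrary process $(Z_t)_{t\in T}$, looking at a few points at a time, to bound its supremum by $Kb(T)$.

If the signs are replaced by standard normal variables, and $G_t$, $g(T)$ denote the resulting process and its expected supremum, the answer is given by the majorizing measure theorem \cite{Tal1,Tal2}.

\begin{theo}[Talagrand]\label{thm:gauss}
If $(Z_t)_{t\in T}$ is any process with $\|Z_s-Z_t\|_p\ls\|G_s-G_t\|_p$ for all $s,t\in T$ and $p\gs1$, then $\E\sup_{s,t\in T}(Z_s-Z_t)\ls Kg(T)$.
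\end{theo}

Lata\l a and Tkocz \cite{LT} extended this to canonical processes based on variables with regularly growing moments, a class which excludes random signs. For signs, Bednorz \cite{Bed} (see also \cite{BM1}) derived the following from the proof of the Bernoulli theorem \cite{BL}.

\begin{theo}[Bednorz]\label{thm:bed}
Let $f:T\to\ell^2$ satisfy, for all $s,t\in T$, $p\gs1$ and $r>0$,
$$
\Big\|\sum_{i\gs1}(|f(s)_i-f(t)_i|\wedge r)\va_i\Big\|_p\ls
C\Big(rp+\Big\|\sum_{i\gs1}(|s_i-t_i|\wedge r)\va_i\Big\|_p\Big).
$$
Then $b(f(T))\ls K(C)\,b(T)$.
\end{theo}

The law of $X_t$ determines the nonzero numbers $|t_i|$ up to order, so this hypothesis concerns only the laws of increments. In particular, within the class of Bernoulli processes these laws determine $b(T)$ up to a constant. The same can be read from the rate-distortion formula of Liu and Zadik \cite{LZ}.

Unlike in Theorem \ref{thm:gauss}, however, the dominated process in Theorem \ref{thm:bed} must itself be canonical. The recent solution of the Oleszkiewicz problem by Bednorz and Martynek \cite{BM2}, based on a theorem of Zhao, does allow an arbitrary symmetric process. But it compares the moments of all linear combinations $\sum a_tZ_t$ and $\sum a_tX_t$, with any number of terms. It is also known that the chaining functional built on the moments of increments can be much larger than $b(T)$, see \cite{Bed}. That leaves room for a bound which uses finer information on pairs of points, as Theorem \ref{thm:bed} does.

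Our main result excludes every such bound. Theorem \ref{thm:bed} does not extend to general processes even if its hypothesis is strengthened to equality of all two-dimensional distributions.

\begin{theo}\label{thm:main}
For every $C$ there are a finite set $T\subset\ell^2$ and a process $(Z_t)_{t\in T}$ such that
\begin{equation}\label{pairs}
\cL(Z_s,Z_t)=\cL(X_s,X_t)\quad\mbox{for all } s,t\in T
\end{equation}
and $\E\max_{t\in T}Z_t>Cb(T)$. Moreover, there are a countable compact set $T\subset\ell^2$ and a process satisfying (\ref{pairs}) such that, almost surely, $X$ is continuous on $T$ and $\sup_{t\in T}Z_t=\infty$.
\end{theo}

One might expect similar examples with any fixed number of points in place of two. There are none: two increments at a time already determine the bound.

\begin{theo}\label{thm:four}
Let $T\subset\ell^2$ and let $(Z_t)_{t\in T}$ be any process such that
\begin{equation}\label{four}
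\cL(Z_s-Z_t+Z_u-Z_v)=\cL(X_s-X_t+X_u-X_v)
\end{equation}
for all, not necessarily distinct, $s,t,u,v\in T$. Then $\E\sup_{s,t\in T}(Z_s-Z_t)\ls Kb(T)$.
\end{theo}

Thus a process with the four-dimensional distributions of $X$ satisfies $\E\sup_{t\in T}Z_t\ls Kb(T)$. We do not know whether three-dimensional distributions suffice. In contrast with Theorem \ref{thm:gauss}, it is essential that (\ref{four}) is an equality.

\begin{prop}\label{prop:approx}
For all $k\gs1$, $\delta\in(0,1)$ and $C$ there are a finite set $T\subset\ell^2$ and a process $(Z_t)_{t\in T}$ such that $\E\max_{t\in T}Z_t>Cb(T)$ and, as measures,
$$
(1-\delta)\cL((X_t)_{t\in F})\ls\cL((Z_t)_{t\in F})\ls(1+\delta)\cL((X_t)_{t\in F})
\quad\mbox{for } F\subset T,\ |F|\ls k .
$$
\end{prop}

The example in Theorem \ref{thm:main} is the sum of a small subgaussian process on a tree and a bounded noise. The noise is made of uniform variables whose ranges have distinct prime cardinalities. Their generating functions have no common zero, and this lets us redistribute the noise without changing any two-dimensional law. We use this freedom to postpone the large deviations of the tree process to levels where there are enough vertices for them to occur. The proof of Theorem \ref{thm:four} shows, by an estimate of singular values, that under (\ref{four}) the noise must nearly attain its extreme values, which leaves no room for such a change.

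Theorem \ref{thm:main} is proved in Section 2, and Theorem \ref{thm:four} and Proposition \ref{prop:approx} in Section 3.

\section{Proof of the main result}

Call two processes on a finite set \emph{equivalent} if they have the same two-dimensional distributions. Write $Y\succeq_\eta Y'$ if some process $\tilde Y$ equivalent to $Y$ satisfies $\cL(\tilde Y)\gs\eta\cL(Y')$. The following properties are immediate.
\begin{enumerate}
\item If $Y\succeq_\eta Y'$ and $Y'\succeq_{\eta'}Y''$, then $Y\succeq_{\eta\eta'}Y''$.
\item The relation is preserved when the index set is restricted, and when the same independent process is added to both sides.
\item If $Y\succeq_\eta Y^i$ for $i=1,\ldots,m$, then $Y\succeq_\eta Y'$ for every mixture $Y'$ of the $Y^i$.
\end{enumerate}
We denote by $W^\nu$ a process whose values are independent with law $\nu$. Processes which are added together are always independent.

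We first construct the noise. Fix an integer $d\gs1$, put $q=10d$, and choose an integer $p$ so large that $(p,2p]$ contains $q$ distinct primes $p_1,\ldots,p_q$. Let $B=2dp$. Let $\F$ be a field with $R\gs q$ elements, and let $I\subset\F^q$ be the Reed--Solomon code formed by the values of the polynomials of degree less than $d$ at $q$ distinct points. Then $|I|=R^d$, and two distinct elements of $I$ agree in fewer than $d$ coordinates. Define
$$
\xi_x=\sum_{j=1}^qU_{j,x_j}+V_x,\qquad x\in I,
$$
where $U_{j,y}$, $y\in\F$, is uniform on $\{0,\ldots,p_j-1\}$, $V_x$ is uniform on $\{-B,\ldots,B\}$, and all these variables are independent.

\begin{lema}\label{lem:noise}
There is $\eta>0$, not depending on $R$, such that for every probability measure $\nu$ on $\{0,\ldots,B\}$
$$
\xi\succeq_{\eta/R}2B+W^\nu+V .
$$
\end{lema}

\begin{dwd}
Let $\bar\nu$ be the law of $2B+W^\nu_x+V_x$. It is supported in $[B,4B]$. Consider the pairs $\omega=(j,a)$ with $1\ls j\ls q$ and $0\ls a\ls p_j-2$. There are $S=\sum_j(p_j-1)$ of them. Let $\xi^\omega$ be the process $\xi$ with all $U_{j,y}$, $y\in\F$, replaced by $a$, and let $\mu_\omega=\cL(\xi^\omega_x)$.

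\emph{Step 1. Freezing one coordinate.} Take the least $m$ with $p_j^m\gs R$ and an injection $\iota:\F\to\Z_{p_j}^m$. If $(w_0,w)$ is uniform on $\Z_{p_j}^{m+1}$, the variables $w_0+\langle w,\iota(y)\rangle$ mod $p_j$ are uniform and pairwise independent. (This is a classical construction, cf.\ \cite{Jof}.) They all equal $a$ with probability at least $p_j^{-m-1}\gs1/(4p^2R)$. Hence
\begin{equation}\label{freeze}
\xi\succeq_{1/(4p^2R)}\xi^\omega\quad\mbox{for every }\omega .
\end{equation}

\emph{Step 2. The laws $\mu_\omega$ span $\bar\nu$.} The polynomials $e_j(z)=(1+z+\ldots+z^{p_j-1})/p_j$ are pairwise coprime. A relation $\sum_jr_j\prod_{i\ne j}e_i=0$ with $\deg r_j<\deg e_j$ forces $e_j$ to divide $r_j$, so all $r_j$ vanish. Thus the $S$ polynomials $z^a\prod_{i\ne j}e_i(z)$ form a basis of the polynomials of degree less than $S$. The generating function of $2B+W^\nu_x$ has degree at most $3B<S$. Expanding it in this basis and convolving with $\cL(V_x)$ gives
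\begin{equation}\label{span}
\bar\nu=\sum_\omega c_\omega\mu_\omega ,
\end{equation}
with real coefficients $c_\omega$ bounded uniformly in $\nu$ and $R$.

\emph{Step 3. A signed kernel.} Fix $\omega=(j,a)$. Let $\Omega=\prod_{i\ne j}\{0,\ldots,p_i-1\}$, let $U$ be uniform on $\Omega$, and put $\Sigma(u)=a+\sum_{i\ne j}u_i$. The set $\Sigma(\Omega)$ is an interval of integers containing $\{B,\ldots,4B\}$, since $a\ls B$ and $(q-1)p\gs4B$. Let $\cP$ be the linear span of the functions on $\Omega$ which depend on at most $d$ coordinates. We claim that there is a real function $N(u,z)$ on $\Omega\times\Z$, supported in the band $|z-\Sigma(u)|\ls B$, such that
\begin{equation}\label{kernel}
\sum_zN(u,z)=1,\qquad \E[N(U,z)f(U)]=\bar\nu(z)\E f(U)
\end{equation}
for all $u\in\Omega$, $z\in\Z$ and $f\in\cP$.

This is a finite linear system. By duality it is solvable provided that
$$
\E h(U)=\sum_z\bar\nu(z)\E f_z(U)
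$$
whenever $h:\Omega\to\R$ and $f_z\in\cP$ satisfy $h(u)=f_z(u)$ on the band.

To verify this, note that a function in $\cP$ which vanishes on the Hamming ball of radius $d$ around a point $u^0$ is zero. Indeed, expand it in the functions $\prod_{i\in J}1_{\{u_i=v_i\}}$ with $|J|\ls d$ and $v_i\ne u_i^0$. If some coefficient is nonzero, take one with $J$ minimal and evaluate at the point equal to $v$ on $J$ and to $u^0$ elsewhere.

Now let $z=\Sigma(u^0)$. On the ball around $u^0$ we have $|\Sigma(u)-z|\ls d(2p-1)\ls B-1$, so $f_z=h=f_{z+1}$ there, and therefore $f_z=f_{z+1}$ everywhere. Thus the functions $f_z$, $z\in\Sigma(\Omega)$, all coincide. They equal $h$ because $h(u)=f_{\Sigma(u)}(u)$. Since $\bar\nu$ is supported in $\Sigma(\Omega)$, the claim follows. Taking convex combinations of the solutions for point masses $\nu$, we may assume that $N$ is bounded uniformly in $\nu$.

\emph{Step 4. Conclusion.} Let $Q(u,z)=1/(2B+1)$ on the band and $Q(u,z)=0$ outside it. For all sufficiently small $\theta$, of either sign, $(Q+\theta N)/(1+\theta)$ is a Markov kernel. Put $u_x=(U_{i,x_i})_{i\ne j}$. Given all the $u_x$, draw the variables $\xi^{\omega,\theta}_x$ independently from this kernel at $u_x$. For $\theta=0$ this is the process $\xi^\omega$.

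If $x\ne y$, the vectors $u_x$ and $u_y$ share fewer than $d$ variables and are conditionally independent given those. By (\ref{kernel}), the conditional expectations of $N(u_x,\cdot)$ and $N(u_y,\cdot)$ both equal $\bar\nu$. Hence
$$
(1+\theta)^2\cL(\xi_x^{\omega,\theta},\xi_y^{\omega,\theta})
=\cL(\xi_x^\omega,\xi_y^\omega)+\theta(\mu_\omega\otimes\bar\nu+\bar\nu\otimes\mu_\omega)+\theta^2\bar\nu\otimes\bar\nu .
$$
Take $\theta_\omega=-\sigma c_\omega$ and sum over $\omega$. By (\ref{span}),
$$
\sum_\omega\cL(\xi_x^\omega,\xi_y^\omega)
=\sum_\omega(1+\theta_\omega)^2\cL(\xi_x^{\omega,\theta_\omega},\xi_y^{\omega,\theta_\omega})
+\Big(2\sigma-\sigma^2\sum_\omega c_\omega^2\Big)\bar\nu\otimes\bar\nu .
$$
For a small $\sigma>0$, independent of $\nu$ and $R$, all the $\theta_\omega$ are admissible and the last coefficient is at least $\sigma$. The weights do not depend on $x,y$. So the uniform mixture $\xi'$ of the processes $\xi^\omega$ satisfies $\xi'\succeq_{\sigma/S}W^{\bar\nu}$. Together with (\ref{freeze}) this proves the lemma with $\eta=\sigma/(4p^2S)$.
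\end{dwd}

We turn to the tree. Fix integers $1\ls L\ls M$ and $H\gs1$, and put $A=(L+1)H+1$. For $1\ls n\ls M$ let $\alpha_n,\rho_n\in(0,1)$, and let $\gamma_n$ be a finitely supported probability measure on $\R$ such that
\begin{equation}\label{atoms}
\gamma_n\gs\alpha_n(\delta_0+\delta_1)\quad\mbox{and}\quad\gamma_n\gs\alpha_n\beta_n,
\quad\mbox{where }\beta_n=(1-\rho_n)\delta_0+\rho_n\delta_H .
\end{equation}
For $n\ls0$ we use the conventions $\rho_n=1$ and $\beta_n=\delta_0$. Consider a rooted tree of depth $M$ in which each vertex at depth $n-1$ has $D_n$ children, where
\begin{equation}\label{degree}
D_n\alpha_n\rho_{n-L}\gs2M .
\end{equation}
Attach to each vertex at depth $n\gs1$ an independent variable with law $\gamma_n$. For a leaf $x$ let $Y_x$ be the sum of these variables along the path to $x$.

\begin{lema}\label{lem:tree}
There are a finite mixture $W$ of processes $W^\nu$, with $\nu$ supported in $\{0,\ldots,A\}$, and a process $Y'$ on the leaves which is equivalent to $W+Y$, such that
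$$
\P\big(\max_xY'_x\gs(M-L)H\big)\gs c ,
$$
where $c>0$ depends only on $M$ and $A$.
\end{lema}

\begin{dwd}
We define a Markov chain $\psi_0,\ldots,\psi_M$ whose states are probability measures on $\R$, each carrying an auxiliary label. An \emph{ordinary step} at time $n$ takes $\psi$ to $\psi*\delta_y$, with $y$ drawn from $\gamma_n$. We shall modify some steps in such a way that
\begin{equation}\label{moments}
\begin{split}
\E(\psi_n\mid\mbox{past})&=\psi_{n-1}*\gamma_n,\\
\E(\psi_n\otimes\psi_n)&=\E(\psi_{n-1}\otimes\psi_{n-1})*\int\delta_{(y,y)}\,\gamma_n(dy),
\end{split}
\end{equation}
as is the case for ordinary steps.

Run the chain down the tree, the children of a vertex making independent steps from its state. Then draw $Y'_x$ from the state at the leaf $x$, independently for different leaves. If the last common ancestor of $x\ne y$ has depth $n$, and $\Gamma=\gamma_{n+1}*\ldots*\gamma_M$, then
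$$
\cL(Y'_x,Y'_y)=\E(\psi_n\otimes\psi_n)*(\Gamma\otimes\Gamma).
$$
By (\ref{moments}) this is the same as if all steps were ordinary. So $Y'$ is equivalent to $W+Y$, where $W=W^{\psi_0}$.

\emph{The initial state.} Fix strictly positive probability measures $\phi_0,\ldots,\phi_A$ on $\{0,\ldots,A\}$ which are linearly independent. With a small probability $\kappa$ the chain is \emph{marked} and $\psi_0=\delta_1$. Otherwise it receives one of the $2M(A+1)$ labels $(n,\pm,i)$, $1\ls n\ls M$, $0\ls i\ls A$, chosen uniformly, and $\psi_0=\phi_i$.

\emph{The marked chain.} Put $h_n=(n-L)_+H$. As long as the chain is marked, its state at time $n$ will be
$$
\pi_n=\delta_{1+h_n}*\beta_{n-L+1}*\ldots*\beta_n .
$$
Write $\pi_{n-1}=\tau*\beta_{n-L}$, where $\tau=\delta_{1+h_{n-1}}*\beta_{n-L+1}*\ldots*\beta_{n-1}$. By (\ref{atoms}), an ordinary step from $\pi_{n-1}$ consists, with probability $\alpha_n$, in moving to
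$$
\tau*\beta_{n-L}*\delta_y,\quad y\mbox{ drawn from }\beta_n .
$$
We replace this move by the move to
$$
\tau*\beta_n*\delta_y,\quad y\mbox{ drawn from }\beta_{n-L},
$$
which has the same mean. If this move is made and $y=h_n-h_{n-1}$, the new state is $\pi_n$ and the mark is kept. This has probability $\alpha_n\rho_{n-L}$. In all other cases the mark is lost and the later steps are ordinary.

Let $w_n=\prod_{k=1}^n\alpha_k\rho_{k-L}$. The replacement adds to $\E(\psi_n\otimes\psi_n)$ the term
\begin{equation}\label{error}
\kappa w_{n-1}\alpha_n(\Delta_+\otimes\Delta_+-\Delta_-\otimes\Delta_-),
\end{equation}
where
\begin{align*}
\Delta_+&=\sqrt{\rho_{n-L}(1-\rho_{n-L})}\;\tau*\beta_n*(\delta_H-\delta_0),\\
\Delta_-&=\sqrt{\rho_n(1-\rho_n)}\;\tau*\beta_{n-L}*(\delta_H-\delta_0).
\end{align*}
These signed measures have total mass zero and total variation at most $1$, and they are supported in $h_{n-1}+\{1,\ldots,A\}$.

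\emph{Cancelling (\ref{error}).} Fix $n$ and a sign, and let $\Delta=\Delta_\pm$. Put $\phi_i'=\phi_i*\delta_{h_{n-1}}$. Since $\Delta$ has mass zero and the $\phi_i$ form a basis,
$$
\Delta=\sum_{i=0}^Ac_i(\phi_i'-\phi_i'*\delta_1),
$$
with the $c_i$ bounded in terms of $A$ only.

A chain labelled $(n,\pm,i)$ makes ordinary steps except at time $n$. It is in the state $\phi'_i$ at time $n-1$ with probability at least $w_{n-1}$. Indeed, by (\ref{atoms}) this bounds from below the probability that its first $(n-1-L)_+$ shifts equal $H$ and the remaining ones equal $0$. Using (\ref{atoms}) again and an additional randomization, we obtain an event of probability exactly $w_{n-1}\alpha_n$, given the label, on which an ordinary step goes from $\phi'_i$ to $\phi'_i$ or $\phi'_i*\delta_1$ with equal probabilities. On this event we use instead the two states
$$
\phi'_i+\theta c_i\Delta,\qquad\phi'_i*\delta_1-\theta c_i\Delta .
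$$
They are probability measures when $|\theta|$ is small in terms of $A$, because $\phi'_i$ and $\phi'_i*\delta_1$ are both strictly positive on $h_{n-1}+\{1,\ldots,A\}$.

The conditional mean is unchanged. After summation over $i$, the change in $\E(\psi_n\otimes\psi_n)$ is
$$
\frac{1-\kappa}{2M(A+1)}\,w_{n-1}\alpha_n\Big(\theta+\theta^2\sum_ic_i^2\Big)\Delta\otimes\Delta .
$$
It cancels the corresponding part of (\ref{error}) if
$$
\theta+\theta^2\sum_ic_i^2=\mp\frac{2M(A+1)\kappa}{1-\kappa}.
$$
This equation has an admissible solution once $\kappa$ is small in terms of $M$ and $A$. Doing this for all $n$ and both signs gives (\ref{moments}).

Finally, by (\ref{degree}), a marked vertex at depth less than $M$ has no marked child with probability at most $e^{-2M}$. So with probability at least $\kappa(1-Me^{-2M})\gs\kappa/2$ there is a marked leaf $x$, and then $Y'_x\gs h_M=(M-L)H$.
\end{dwd}

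We can now prove Theorem \ref{thm:main}.

\begin{dwd}
Let $L$ be a large even integer, $M=2^{L/2}$ and $d=2^{M+1}$. Choose $q,p,B$ as for Lemma \ref{lem:noise} and let $H=\lfloor(B-1)/(L+1)\rfloor$. Then
$$
A\ls B\ls2LH,\qquad M\ls H .
$$
With these numbers fixed, let $R=2^r$, where $r$ will be large. Put
$$
D_n=R^{2^n},\qquad m_n=r2^{n+L-1},\qquad
\gamma_n=\cL\Big(\frac{1+\va_0}{2}+\frac H{m_n}\sum_{i=1}^{m_n}\va_i\Big),
$$
where $\va_0$ is one more independent sign. Since $m_n$ is even, (\ref{atoms}) holds with $\alpha_n=1/(2m_n+2)$ and $\rho_n=2^{-m_n}$. We have $\rho_{n-L}\gs R^{-2^{n-1}}$, so (\ref{degree}) holds for large $r$.

The tree has $R^{d-2}$ leaves, which we identify with a subset of $I$. By Lemma \ref{lem:noise},
$$
\xi+Y\succeq_{\eta/R}2B+V+W+Y,
$$
and $2B+V\gs0$. Lemma \ref{lem:tree} therefore gives a process equivalent to $\xi+Y$ whose maximum is at least $(M-L)H$ with probability at least $c\eta/R$. Take $R^2$ independent copies of each of these two processes, on disjoint index sets. The resulting processes are still equivalent. Since $c\eta$ does not depend on $R$, for large $r$ the second one has maximum at least $(M-L)H$ with probability at least $1/2$.

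It remains to turn the first process into a canonical one. In every copy, add to each $U_{j,y}$ and each $V_x$ an independent variable uniform on $[0,1]$. Each of them becomes uniform on an interval, and the uniform law on $[-a,a]$ is the law of $a\sum_{i\gs1}2^{-i}\va_i$. Now subtract the mean of the process, which is the same at all points and is at most $qp+M\ls6B$. The result is $(X_t)_{t\in T}$ for a finite set $T\subset\ell^2$, and distinct indices give distinct points because of the variables $V_x$.

We have added an independent nonnegative process and subtracted a constant. Doing the same to the second process gives $Z$ satisfying (\ref{pairs}) and
\begin{equation}\label{large}
\P\big(\max_{t\in T}Z_t\gs(M-13L)H\big)\gs\tfrac12 .
\end{equation}

The centered uniform variables and the terms $\va_0/2$ contribute at most $qp+B+M\ls7B$ to $|X_t|$. In all the copies together there are $R^{2^{n+1}}$ vertices at depth $n$. By the subgaussian maximal inequality, the largest modulus of the corresponding sums $\frac H{m_n}\sum_i\va_i$ has expectation at most
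\begin{equation}\label{level}
H\sqrt{2\log(2R^{2^{n+1}})/m_n}\ls3H2^{-L/2}=3H/M .
\end{equation}
Consequently
\begin{equation}\label{small}
\E\max_{t\in T}|X_t|\ls7B+3H\ls15LH .
\end{equation}
Since $\E|Z_t|=\E|X_t|$, (\ref{large}) and (\ref{small}) give $\E\max_tZ_t\gs\frac12(M-13L)H-15LH$. As $M/L\to\infty$, the first assertion follows.

For the second, rescale these examples to obtain sets $T_k$ and processes $Z^k$ with
$$
\E\max_{t\in T_k}|X_t|\ls2^{-k},\qquad\P\big(\max_{t\in T_k}Z^k_t\gs k\big)\gs\tfrac12 .
$$
Place the $T_k$ on disjoint sets of coordinates and take the $Z^k$ independent. Put $T=\{0\}\cup\bigcup_kT_k$ and $Z_0=0$. Then (\ref{pairs}) holds. By Khinchin's inequality $T$ is compact, with $0$ as its only accumulation point. Almost surely $\max_{T_k}|X_t|\to0$, so $X$ is continuous on $T$. By the second Borel--Cantelli lemma, $\sup_TZ_t=\infty$ almost surely.
\end{dwd}

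\section{Four-dimensional distributions}

For $y\in\ell^2$ put
$$
\Lambda(y)=\log\E e^{X_y}=\sum_i\log\cosh y_i,\qquad\Psi(y)=\sum_i\log(1+y_i^2).
$$
Markov's inequality bounds $\lambda(Z_s-Z_t)$ from above by roughly $\Lambda(\lambda(s-t))$. We first show that under (\ref{four}) this bound is nearly attained in every large family of nearby points. The argument is a variant of the principle that a perturbed identity matrix has high rank \cite{Alon}. It needs the following expansion.

\begin{lema}\label{lem:tanh}
There are a constant $C_0$, functions $f_0\equiv1,f_1,f_2,\ldots$ on $\R$, and numbers $\tau_{ab}$ with $\tau_{00}=0$ and $\sum_{a,b}\tau_{ab}^2\ls1$, such that for all $x,y\in\R$
$$
\tanh(x-y)=\sum_{a,b\gs0}\tau_{ab}f_a(x)f_b(y),\qquad\sum_{a\gs0}f_a(x)^2\ls(1+x^2)^{C_0}.
$$
\end{lema}

\begin{dwd}
Let $\cH=\R\oplus\R\oplus L^2(\R)$ and $\sigma\gs1$. Let $k_x(u)=|x-u|$ for $u$ between $0$ and $x$, and $k_x(u)=0$ otherwise. For a smooth $F$ with bounded second derivative, Taylor's formula reads $F(x)=\langle DF,f(x)\rangle$, where
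$$
DF=\Big(F(0),\frac{F'(0)}\sigma,\frac{F''(u)}{\sigma\sqrt{1+u^2}}\Big),\qquad
f(x)=\big(1,\sigma x,\sigma k_x(u)\sqrt{1+u^2}\big).
$$
Applying it in both variables gives $\tanh(x-y)=\langle\tau,f(x)\otimes f(y)\rangle$ with $\tau\in\cH\otimes\cH$. The first of the nine blocks of $\tau$ is $\tanh0=0$. Each of the others has norm at most $K/\sigma$, because the first four derivatives of $\tanh$ are bounded. Fix $\sigma$ so that $\|\tau\|\ls1$. For a suitable $C_0$,
$$
\|f(x)\|^2\ls1+\sigma^2x^2+\sigma^2|x|^3(1+x^2)\ls(1+x^2)^{C_0}.
$$
Now expand $f(x)$ and $\tau$ in an orthonormal basis of $\cH$ beginning with $(1,0,0)$.
\end{dwd}

\begin{lema}\label{lem:tight}
Assume (\ref{four}). Let $N\gs2$, $t_1,\ldots,t_N\in T$ (repetitions are allowed), $\lambda>0$ and $c\in\ell^2$. Suppose that $\Psi(\lambda(t_k-c))\ls p$ for all $k$. Then with probability at least $1-108e^{2C_0p}/N$ there are $k\ne l$ such that
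\begin{equation}\label{tight}
\lambda(Z_{t_k}-Z_{t_l})\gs\Lambda(\lambda(t_k-t_l))-\log(2N).
\end{equation}
\end{lema}

\begin{dwd}
Let $E$ be the event that there is no such pair, and suppose that $\P(E)>0$. Put
$$
M^Z_{kl}=\exp\big(\lambda(Z_{t_k}-Z_{t_l})-\Lambda(\lambda(t_k-t_l))\big),\qquad J_{kl}=\E(M^Z_{kl}\mid E).
$$
The matrix $J$ has ones on the diagonal, and its other entries lie in $[0,1/(2N)]$. So all its singular values are at least $1/2$.

Define $M^X_{kl}$ in the same way from $X$. By (\ref{four}), the families $(M^Z_{kl})$ and $(M^X_{kl})$ have the same Gram matrix in $L^2$, so $M^Z_{kl}\mapsto M^X_{kl}$ extends to an isometry of their linear spans. Project $1_E/\P(E)$ onto the first span and apply this isometry. We obtain a function $h$ of the signs such that
$$
\|h\|_2\ls\P(E)^{-1/2},\qquad J_{kl}=\E(hM^X_{kl}).
$$
Let $x_k=\lambda(t_k-c)$. Since $M^X_{kl}=\prod_i(1+\va_i\tanh(x_{ki}-x_{li}))$, Parseval's identity for the Walsh system gives
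$$
J_{kl}=\sum_S\hat h(S)\prod_{i\in S}\tanh(x_{ki}-x_{li}),
$$
where $S$ runs over the finite sets of coordinates.

Insert the expansion from Lemma \ref{lem:tanh}. For finitely supported sequences $\mathbf a,\mathbf b$ of nonnegative integers, let $S=\{i:(a_i,b_i)\ne(0,0)\}$ and put
$$
\Phi_{k\mathbf a}=\prod_if_{a_i}(x_{ki}),\qquad
\Theta_{\mathbf a\mathbf b}=\hat h(S)\prod_{i\in S}\tau_{a_ib_i}.
$$
Then $J=\Phi\Theta\Phi^*$, and the Hilbert--Schmidt norms satisfy
$$
\|\Phi\|_{HS}^2\ls Ne^{C_0p},\qquad\|\Theta\|_{HS}\ls\|h\|_2 .
$$
These bounds also show that the rearranged sums converge absolutely.

The $m$-th singular value $s_m$ of an operator is at most $m^{-1/2}$ times its Hilbert--Schmidt norm. Taking $m=\lceil N/3\rceil$, so that $3m-2\ls N$, we get
$$
\tfrac12\ls s_{3m-2}(J)\ls s_m(\Phi)^2s_m(\Theta)\ls(3/N)^{3/2}Ne^{C_0p}\,\P(E)^{-1/2}.
$$
Hence $\P(E)\ls108e^{2C_0p}/N$.
\end{dwd}

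We now prove Theorem \ref{thm:four}.

\begin{dwd}
We may assume that $T$ is finite and $|T|\gs2$. We use the Bernoulli theorem \cite[Theorem 1.1]{BL} together with the majorizing measure theorem \cite{Tal2}. After $T$ and $Z$ are divided by $Kb(T)$, they provide a decomposition $t=a(t)+g(t)$ and nested partitions $\cG_n$ of $T$ such that $\cG_0=\{T\}$, $\log|\cG_n|\ls4^n$, and for every $t\in T$
$$
\|a(t)\|_1\ls\tfrac12,\qquad\sum_{n\gs0}2^n\Delta_n(t)\ls1 .
$$
Here $\Delta_n(t)$ is the Euclidean diameter of the image under $g$ of the cell of $\cG_n$ containing $t$. (We have kept every second term of an admissible sequence.) We may assume that $\cG_n$ consists of singletons for large $n$. Note that $T$ has Euclidean diameter at most $2$.

Fix $t_0\in T$. Since $-Z$ also satisfies (\ref{four}), it suffices to show that $\E\max_t(Z_t-Z_{t_0})\ls K$.

\emph{Step 1. Scales.} Let $\lambda_n(t)$ be the largest power of two $\lambda\in[1,8^n]$ such that
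\begin{equation}\label{scale}
\lambda\Delta_n(t)\ls2^n,\qquad\Psi(\lambda a(t))\ls4^n .
\end{equation}
The value $\lambda=1$ qualifies, and $\lambda_n(t)$ is nondecreasing in $n$. Put $\ell_n=\inf\{\ell>0:\Psi(\ell a(t))>4^n\}$. By maximality,
$$
\frac{4^n}{\lambda_n(t)}\ls2^{-n}+2\cdot2^n\Delta_n(t)+2\cdot\frac{4^n}{\ell_n}.
$$
Moreover,
$$
\sum_{n\gs0}\frac{4^n}{\ell_n}=\int_0^\infty\sum_{n\gs0}4^n1_{\{\Psi(\ell a(t))>4^n\}}\frac{d\ell}{\ell^2}
\ls\frac43\int_0^\infty\Psi(\ell a(t))\frac{d\ell}{\ell^2}=\frac{4\pi}3\|a(t)\|_1 .
$$
Therefore
\begin{equation}\label{sum}
\sum_{n\gs0}\frac{4^n}{\lambda_n(t)}\ls9 .
\end{equation}

Let $[x]$ denote $x$ rounded to an integer towards zero. Let $D_\lambda(t)\subset\N\times\R$ be the set of pairs $(i,y)$ with $y$ strictly between $0$ and $[\lambda a(t)_i]/\lambda$. Denote by $\mathfrak m$ the product of counting and Lebesgue measure. Then $D_\lambda(t)\subset D_{2\lambda}(t)$, and $\mathfrak m(D_\lambda(t))$ is a multiple of $1/\lambda$ not exceeding $1/2$.

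\emph{Step 2. Partitions.} We construct nested partitions $\cA_n$, with $\cA_n$ finer than $\cG_n$. On each $A\in\cA_n$ the scale $\lambda_n(t)$ will have a constant value $\lambda_A$, and $\mathfrak m(D_{\lambda_A}(t))$ a constant value $w_A$. For $s,t\in A$ define the overlap and its minimum,
$$
o_A(s,t)=\mathfrak m\big(D_{\lambda_A}(s)\cap D_{\lambda_A}(t)\big),\qquad
\kappa(A)=\min_{s,t\in A}o_A(s,t)\in[0,\tfrac12].
$$
We start with $\cA_0=\{T\}$, which is allowed since $\lambda_0(t)=1$ and $D_1(t)=\emptyset$.

Given $\cA_n$, put $N=N_n=\lceil108|\cA_n|e^{(8C_0+1)4^n}\rceil$. In each $A\in\cA_n$ choose a list $F_A=(t_1,\ldots,t_N)$ greedily: $t_1$ is arbitrary, and $t_k$ minimizes $\max_{l<k}o_A(t,t_l)$ over $t\in A$. These minima are nondecreasing in $k$. If $o(A)$ is the last one, then
\begin{equation}\label{packing}
o_A(t_k,t_l)\ls o(A)\quad\mbox{for }k\ne l,
\end{equation}
and for each $t\in A$ there is an index $l(t)$ with $o_A(t,t_{l(t)})\gs o(A)$.

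Split $A$ according to the following data of $t$: the index $l(t)$, the set $D_{\lambda_A}(t)\cap D_{\lambda_A}(t_{l(t)})$, the cell of $\cG_{n+1}$ containing $t$, the scale $\lambda_{n+1}(t)$, and the number $\mathfrak m(D_{\lambda_{n+1}(t)}(t))$. This defines $\cA_{n+1}$. For $t$ in a piece $A'$ of $A$, the sets $D_{\lambda_{A'}}(t)\supset D_{\lambda_A}(t)$ have a common subset of measure at least $o(A)$. Hence
\begin{equation}\label{gain}
\kappa(A')\gs o(A).
\end{equation}

For a given $l$, the intersection above can take at most
$$
\prod_i\big(1+|[\lambda_Aa(t_l)_i]|\big)\ls e^{\Psi(\lambda_Aa(t_l))}\ls e^{4^n}
$$
values, because $|[x]|\ls x^2$. The last two data take at most $(3n+4)8^{n+1}$ values together. So $\log|\cA_{n+1}|\ls2\log|\cA_n|+K4^n$, and by induction
\begin{equation}\label{card}
\log|\cA_n|+\log N_n\ls K4^n .
\end{equation}

\emph{Step 3. Two estimates on a cell.} For all real $x,y,w$,
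$$
\Big|\log\cosh(x-y+w)-\big|[x]-[y]\big|\Big|\ls K\big(\log(1+x^2)+\log(1+y^2)+w^2\big).
$$
Indeed, if $|x|,|y|<1$, the left side is at most $(x-y+w)^2/2$. Otherwise it is at most $3+|w|$, while the two logarithms add up to at least $\log2$.

Let $s,t\in A\in\cA_n$. Apply this inequality to the coordinates of $\lambda_Aa(s)$, $\lambda_Aa(t)$ and $\lambda_A(g(s)-g(t))$. The terms $|[x]-[y]|$ add up to $\lambda_A\mathfrak m(D_{\lambda_A}(s)\triangle D_{\lambda_A}(t))$, so (\ref{scale}) gives
\begin{equation}\label{approx}
\big|\Lambda(\lambda_A(s-t))-2\lambda_A(w_A-o_A(s,t))\big|\ls K4^n .
\end{equation}
Also $\log(1+(x+w)^2)\ls2\log(1+x^2)+2w^2$. Thus $\Psi(\lambda_A(t-g(t_1)))\ls4^{n+1}$ for $t\in A$, and Lemma \ref{lem:tight} applies to $F_A$ with $\lambda=\lambda_A$ and $p=4^{n+1}$.

\emph{Step 4. Chaining.} Let $\Omega_n$ be the event that for every $A\in\cA_n$ the following hold.
\begin{enumerate}
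\item Some pair from $F_A$ satisfies (\ref{tight}).
\item $\lambda_A(Z_s-Z_u)\ls\Lambda(\lambda_A(s-u))+K4^n$ for all $u\in F_A$ and $s\in F_{A'}$, where $A'\in\cA_{n+1}$ is any piece of $A$.
\item $Z_u-Z_{t_0}\ls K2^n$ for all $u\in F_A$.
\end{enumerate}
The first condition fails for some $A$ with probability at most $e^{-4^n}$, by the choice of $N_n$. Taking $u=v$ in (\ref{four}) shows that the increments of $Z$ and $X$ have the same laws. So the exponential Markov inequality, (\ref{card}) and a union bound give the same estimate for each of the other two conditions when $K$ is large. Thus $\P(\Omega_n^c)\ls3e^{-4^n}$.

Suppose that $\Omega_n$ holds. Let $t_k,t_l\in F_A$ be the pair from the first condition, and let $s\in F_{A'}$. By (\ref{packing}), (\ref{card}) and (\ref{approx}),
\begin{align*}
Z_{t_k}-Z_{t_l}&\gs2w_A-2o(A)-K4^n/\lambda_A,\\
Z_s-Z_{t_l}&\ls2w_A-2\kappa(A)+K4^n/\lambda_A .
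\end{align*}
The terms $2w_A$, which need not be summable over the levels, cancel on subtraction. With (\ref{gain}) we obtain
$$
\max_{s\in F_{A'}}Z_s\ls\max_{u\in F_A}Z_u+2(\kappa(A')-\kappa(A))+K4^n/\lambda_A .
$$

Sum this over $n\gs m$ along the cells containing a given point $t$. These cells are eventually equal to $\{t\}$. The differences of $\kappa$ telescope, and the remaining terms are bounded by (\ref{sum}). Using the third condition at level $m$, we find that $\max_t(Z_t-Z_{t_0})\ls K2^m$ on $\bigcap_{n\gs m}\Omega_n$. Hence
$$
\P\Big(\max_{t\in T}(Z_t-Z_{t_0})>K2^m\Big)\ls4e^{-4^m},\qquad m\gs0,
$$
and integration completes the proof.
\end{dwd}

Equality in (\ref{four}) was needed only for the isometry in Lemma \ref{lem:tight}. We finish with the proof of Proposition \ref{prop:approx}, which shows that it cannot be relaxed.

\begin{dwd}
Take one tree with $L$, $M=2^{L/2}$, $D_n$ and $m_n$ as in the proof of Theorem \ref{thm:main}. Denote by $x|n$ the ancestor at depth $n$ of a leaf $x$. For each $n$ and each vertex $v$ let $\zeta_{n,v}$ be an average of $m_n$ signs, all signs being independent. Put
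$$
Y_x=\sum_{n=1}^{M-L}\zeta_{n,x|n},\qquad Y'_x=\sum_{n=1}^{M-L}\zeta_{n,x|(n+L)} .
$$
As in (\ref{level}), $\E\max_xY_x\ls3$. On the other hand, $D_{n+L}=4^{m_n}$ and $\P(\zeta_{n,v}=1)=2^{-m_n}$. Choosing a path greedily shows that $\E\max_xY'_x\to M-L$ as $r\to\infty$.

Let $V_x$ be independent and uniform on $[-4kL,4kL]$, and let $V'_x$ be independent and uniform on $[-2kL,2kL]$. Then $Y+V$ is a canonical Bernoulli process $(X_t)_{t\in T}$ with $b(T)\ls4kL+3$.

Let $F$ be a set of at most $k$ leaves. Its partitions according to the ancestors at depths $n$ and $n+L$ differ for at most $kL$ values of $n$. So $Y$ and $Y'$ can be coupled in such a way that $|Y_x-Y'_x|\ls2kL$ for all $x\in F$. Conditioning on this coupling and comparing the uniform densities gives
$$
\cL((Y'_x+V'_x)_{x\in F})\ls2^k\cL((Y_x+V_x)_{x\in F}).
$$
Let $Z$ be the mixture of $Y'+V'$, with weight $\delta2^{-k}$, and $Y+V$. The required inequalities between the laws follow. By Jensen's inequality and $b(T)\gs0$,
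$$
\E\max_tZ_t\gs\delta2^{-k}\,\E\max_xY'_x ,
$$
which exceeds $C(4kL+3)$ when first $L$ and then $r$ are taken large enough.
\end{dwd}

\end{document}
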